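# On a short proof of the upper bound for the local $\hat R$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing parallel chains is a standard way to assess a Markov chain Monte Carlo run. Moins, Arbel, Dutfoy and Girard make this comparison one quantile at a time, through a local $\hat R$ whose largest population value is denoted by $R_\infty$. By solving a constrained optimization problem, they prove that $R_\infty\le\sqrt{(d+1)/2}$ for two chains in dimension $d$ with common margins. We derive this bound in a few lines from the union bound and the law of total variance. The argument applies directly to $m$ chains and gives the optimal constant $\sqrt{(1+(m-1)d)/m}$, which improves on the known one for every $m\ge3$. It also yields the bound under negative dependence and closes a logarithmic gap under positive dependence.

## 1 Introduction

A Markov chain Monte Carlo (MCMC) algorithm has to be stopped after finitely many iterations, and its user must then decide whether the output can be trusted. The statistic $\hat R$ of Gelman and Rubin (1992) informs this decision by comparing the variability between several chains with the variability inside each of them. See Vehtari et al. (2021) for its weaknesses and for more robust variants.

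### 1.1 Diagnosing convergence with a local $\hat R$

Moins, Arbel, Dutfoy and Girard (2023), hereafter MADG, compute $\hat R$ on the indicators $\mathbb I\{\theta\le x\}$. This gives a statistic $\hat R(x)$, a population value $R(x)$, and their suprema $\hat R_\infty$ and $R_\infty$. For a $d$-dimensional parameter, they check the margins first and the dependence structure afterwards. The range of the diagnostic at the second stage is governed by their Proposition 3.1: any two $d$-variate copulas satisfy

$$
R_\infty(C_1,C_2)\le\sqrt{\frac{d+1}{2}}. \tag{1}
$$

No statement of MADG is labelled as a theorem. We take (1), the central result of their multivariate theory, as the main one. Their other principal result, on the null distribution of the statistic, is also proved below.

### 1.2 Existing bounds and their limitations

The only proof of (1) known to us is the original one. That approach has four limitations.

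**L1. It requires a constrained optimization.** A monotonicity lemma replaces the two copulas by the Fréchet–Hoeffding bounds, and the unit cube is cut into two regions. One region calls for Karush–Kuhn–Tucker conditions with four families of multipliers, a recursion on $d$, and a final problem in two variables. The variant for negative dependence needs two more Lagrangians.

**L2. It compares two chains at a time.** For $m$ chains, summing over pairs gives $R_\infty^2\le1+(m-1)(d-1)/2$ (MADG, Corollary 3.1). This bound diverges with $m$.

**L3. It exhibits no extremal copulas when $d>2$.** The lower Fréchet–Hoeffding bound is then not a copula, which leads MADG to describe (1) as tight only for $d=2$.

**L4. It leaves a gap under positive dependence.** For two chains, the largest value of $R_\infty^2$ is only located between $(1+o(1))\,d/(2\log d)$ and $(d+1)/2$ (MADG, Corollary 3.2).

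Our proof never looks for the point where $R$ is largest. When the margins agree, the probabilities that the different chains give to the complement of an orthant differ by a factor of at most $d$, and this factor alone controls $R$.

Section 2 sets up the notation and treats the null distribution. Section 3.1 gives the upper bound and deals with L1–L3. Section 3.2 covers negative and positive dependence, including L4, and Section 4 concludes. Proofs are gathered in Appendix A, where the whole proof of (1) consists of the first two paragraphs of Section A.2.

## 2 Local $\hat R$ as a ratio of Bernoulli variances

### 2.1 Population version

Consider $m\ge2$ stationary chains with cumulative distribution functions (cdfs) $F_1,\dots,F_m$ on $\mathbb R^d$. Fix $x\in\mathbb R^d$, put

$$
p_j=F_j(x),\qquad q_j=1-p_j,
$$

and write $\bar p,\bar q$ for the averages over $j$. The within- and between-chain variances of the indicator $\mathbb I\{\theta_1\le x_1,\dots,\theta_d\le x_d\}$ are

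$$
W=\frac1m\sum_{j=1}^m p_jq_j,\qquad B=\frac1m\sum_{j=1}^m(p_j-\bar p)^2 .
$$

By definition, $R(x)=\sqrt{1+B/W}$ and $R_\infty(F_1,\dots,F_m)=\sup_xR(x)$. We set $R=1$ if $W=B=0$, and $R=\infty$ if $W=0<B$. These definitions make sense for any functions $F_j$ with values in $[0,1]$.

Expanding the square gives $W+B=\bar p\,\bar q$, which is the law of total variance. Hence, when $W>0$,

$$
R^2(x)=\frac{\bar p\,\bar q}{\frac1m\sum_{j=1}^m p_jq_j}. \tag{2}
$$

MADG use this form to study $R(x)$ as $|x|\to\infty$. We use it for the upper bounds.

### 2.2 Sample version and convergence properties

Let $d=1$, and let $\theta^{(i,j)}$, $1\le i\le n$, be the draws of chain $j$, with empirical cdf $\hat F_j$. Substituting $\hat F_j$ for $F_j$ defines $\hat W$, $\hat B$, $\hat R(x)$ and $\hat R_\infty$. For chains with a common cdf $F$, MADG assume the central limit theorem

$$
\sqrt n\,\big(\hat F_j(x)-F(x)\big)\xrightarrow{d}\mathcal N(0,\sigma^2(x)),\qquad j=1,\dots,m, \tag{3}
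$$

and define the effective sample size $\mathrm{ESS}(x)=nmF(x)(1-F(x))/\sigma^2(x)$. The next statement is their Proposition 2.3, with its implicit conditions spelled out.

**Proposition 2.1.** *Consider $m$ independent chains with common cdf $F$.*

*(i) If $F$ is continuous, then $\hat R_\infty$ is almost surely unchanged when each draw is replaced by the uniform variable $F(\theta^{(i,j)})$. For a given serial copula of the chains, its law is therefore free of $F$.*

*(ii) If $0<F(x)<1$ and (3) holds with $\sigma^2(x)>0$, then $\mathrm{ESS}(x)\big(\hat R^2(x)-1\big)\xrightarrow{d}\chi^2_{m-1}$ as $n\to\infty$.*

MADG prove (i) for continuous and strictly increasing $F$. Some condition is needed, since a point mass gives $\hat R_\infty=1$. We claim no new idea for this proposition. Its proof is the classical rank and analysis-of-variance argument that MADG also follow, without their pairwise sums and matrix diagonalization.

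## 3 Multivariate case

From now on $d\ge2$. For $u\in[0,1]^d$, write

$$
W_d(u)=\max\Big\{0,\,1-\sum_{k=1}^d(1-u_k)\Big\},\qquad \Pi_d(u)=\prod_{k=1}^du_k,\qquad M_d(u)=\min_ku_k .
$$

Here $\Pi_d$ and $M_d$ are the copulas of independent and of identical coordinates. Every copula $C$ obeys the Fréchet–Hoeffding bounds $W_d\le C\le M_d$, by the union bound and by inclusion of events respectively.

### 3.1 Upper bounds

The key step is an inequality between numbers, valid at each point $x$.

**Lemma 3.1.** *Let $a\ge0$ and $K\ge1$. If $q_1,\dots,q_m$ all lie in $[a,Ka]$, or if $p_1,\dots,p_m$ do, then*

$$
R^2(x)\le\frac{1+(m-1)K}{m}.
$$

*Equality holds when $(q_1,\dots,q_m)=(1/K,1,\dots,1)$.*

The proof replaces each $q_j$ in the denominator of (2) by the smallest one. The resulting estimate is equivalent to a case of the variance inequality of Bhatia and Davis (2000). Under common margins the union bound allows $K=d$, which gives the main result.

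**Proposition 3.1.** *If the cdfs $F_1,\dots,F_m$ on $\mathbb R^d$ have the same univariate margins, and in particular if they are copulas, then*

$$
R_\infty(F_1,\dots,F_m)\le\sqrt{\frac{1+(m-1)d}{m}}=\sqrt{1+\frac{m-1}{m}(d-1)} . \tag{4}
$$

For $m=2$, this is (1). For $m\ge3$, it replaces the factor $(m-1)/2$ of L2 by $(m-1)/m$, so that $R_\infty<\sqrt d$ however many chains are run. With $m=8$ and $d=2$, for instance, the bound drops from $2.12$ to $1.37$. The margins need not be continuous.

To see that (4) is optimal, let $v=1-1/d$ and $\mathbf v=(v,\dots,v)$, the maximizing point found by MADG. Choose an index uniformly in $\{1,\dots,d\}$. Given this choice, draw $d$ independent coordinates, the chosen one uniformly on $(v,1]$ and the others uniformly on $[0,v]$. Each coordinate is then uniform on $[0,1]$, and one of them always exceeds $v$. Their joint cdf is thus a copula $L_d$ with $L_d(\mathbf v)=0$.

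**Corollary 3.1.** *For all $m,d\ge2$, the copulas $(M_d,L_d,\dots,L_d)$ achieve equality in (4).*

In particular, (1) is attained in every dimension. It is enough for a copula to agree with $W_d$ at the single point $\mathbf v$, and the existence of such copulas is classical (Nelsen, 2006, Theorem 2.10.13).

### 3.2 Influence of the sign of dependence

A copula $C$ is negatively lower orthant dependent (NLOD) if $C\le\Pi_d$, and positively lower orthant dependent (PLOD) if $C\ge\Pi_d$. Both cases can be handled by changing the constant $K$ in Lemma 3.1.

**Corollary 3.2.** *If $C_1,\dots,C_m$ are NLOD $d$-variate copulas, then*

$$
R_\infty(C_1,\dots,C_m)\le R_\infty(\Pi_d,W_d,\dots,W_d)=\sqrt{1+\frac{m-1}{m}\cdot\frac1{(1-1/d)^{-d}-1}} .
$$

*The copula $L_d$ is NLOD, and $(\Pi_d,L_d,\dots,L_d)$ achieves equality.*

The inequality for $m=2$ is Corollary 3.3 of MADG. Our value of $K$ comes from the estimate that Goemans and Williamson (1994) use to analyse randomized rounding for maximum satisfiability. We repeat its short proof in (5) below.

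**Corollary 3.3.** *Let $S_{m,d}$ be the supremum of $R_\infty(C_1,\dots,C_m)$ over PLOD $d$-variate copulas.*

*(i) For fixed $m$, one has $S_{m,d}^2\sim\dfrac{m-1}{m}\cdot\dfrac d{\log d}$ as $d\to\infty$.*

*(ii) One has $S_{2,d}=R_\infty(\Pi_d,M_d)$ for every $d$, and $S_{2,2}^2=\frac12+\frac1{\sqrt3}$.*

Together with Proposition 3.1, this recovers Corollary 3.2 of MADG. It also shows that their lower estimate is asymptotically exact: $R_\infty(\Pi_d,M_d)\sim\sqrt{d/(2\log d)}$.

## 4 Discussion

The bound (1) reflects one fact: a union of $d$ events is at least as likely as the likeliest of them, and at most $d$ times as likely. Comparing the chains through ratios of probabilities makes this fact directly usable. It removes the optimization, and it gives the optimal constant for any number of chains.

The bounds of Section 3 concern population values. They do not carry over to $\hat R_\infty$ at finite $n$, because the empirical margins of the chains generally differ.

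## Appendix A. Proofs

### A.1 Proofs for the sample version

**Proof of Proposition 2.1.** (i) As $x$ varies, the vector $(\hat F_1(x),\dots,\hat F_m(x))$ takes only the value $0$ and its values at the draws. So $\hat R_\infty$ depends only on the ordering of the pooled draws, ties included. The maximal nondegenerate intervals on which $F$ is constant are countably many, and each has probability zero because $F$ is continuous. Outside their union, $F$ is strictly increasing. Applying $F$ therefore preserves the ordering almost surely.

(ii) Let $\xi_j=\sqrt n\,(\hat F_j(x)-F(x))/\sigma(x)$. By (3) and independence, $\xi=(\xi_1,\dots,\xi_m)$ converges in law to a standard Gaussian vector, and $\hat W\to F(x)(1-F(x))>0$ in probability. On the event $\hat W>0$,

$$
\mathrm{ESS}(x)\big(\hat R^2(x)-1\big)=\frac{F(x)(1-F(x))}{\hat W}\sum_{j=1}^m(\xi_j-\bar\xi)^2 .
$$

The sum is the squared length of the orthogonal projection of $\xi$ onto the hyperplane $(1,\dots,1)^\perp$, which has dimension $m-1$. It converges in law to $\chi^2_{m-1}$ by the continuous mapping theorem, and Slutsky's lemma concludes. ∎

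### A.2 Proofs for the multivariate bounds

**Proof of Lemma 3.1.** Since $W$ and $B$ are unchanged when the $p_j$ and $q_j$ are swapped, we may assume that the $q_j$ lie in $[a,Ka]$. Number the chains so that $q_1$ is the smallest. Then $q_1\le q_j\le Kq_1$ for all $j$. If $q_1=0$ or $\bar p=0$, all the $q_j$ are equal and $R(x)=1$. Otherwise $W\ge\bar p\,q_1>0$, and (2) gives

$$
R^2(x)\le\frac{\bar p\,\bar q}{\bar p\,q_1}=\frac{q_1+\dots+q_m}{m\,q_1}\le\frac{1+(m-1)K}{m}.
$$

Both inequalities are equalities for $(q_1,\dots,q_m)=(1/K,1,\dots,1)$ with $K>1$, and for $K=1$ both sides of the lemma equal $1$. ∎

**Proof of Proposition 3.1.** Fix $x$ and let $a=\max_k\mathbb P(\theta_k>x_k)$. This number is the same for all chains, because their margins agree. Now $q_j$ is the probability under $F_j$ of the union of the $d$ events $\{\theta_k>x_k\}$, so $a\le q_j\le da$. Apply Lemma 3.1 with $K=d$. ∎

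**Proof of Corollary 3.1.** At $\mathbf v$, one has $(q_1,\dots,q_m)=(1/d,1,\dots,1)$. This is the equality case of Lemma 3.1 with $K=d$. ∎

**Proof of Corollary 3.2.** Let $C_1,\dots,C_m$ be any functions lying between $W_d$ and $\Pi_d$. Fix $u\in[0,1]^d$, and put $s=1-W_d(u)=\min\{1,\sum_k(1-u_k)\}$ and $\beta=1-(1-1/d)^d$. Then

$$
s\ \ge\ q_j\ \ge\ 1-\prod_{k=1}^du_k\ \ge\ 1-\Big(1-\frac sd\Big)^d\ \ge\ \beta s. \tag{5}
$$

The third inequality follows from the arithmetic–geometric mean inequality, since the mean of the $u_k$ is at most $1-s/d$. The fourth holds because $s\mapsto1-(1-s/d)^d$ is concave on $[0,1]$, with values $0$ and $\beta$ at the endpoints. Lemma 3.1 with $K=1/\beta$ gives the stated constant.

At $\mathbf v$, both $(\Pi_d,W_d,\dots,W_d)$ and $(\Pi_d,L_d,\dots,L_d)$ give $(q_1,\dots,q_m)=(\beta,1,\dots,1)$. Both therefore attain this constant.

It remains to check that $L_d\le\Pi_d$. Let $a_k=\min\{1,u_k/v\}$ and $b_k=d\max\{0,u_k-v\}$ be the values at $u_k$ of the uniform cdfs on $[0,v]$ and $(v,1]$. Considering $u_k\le v$ and $u_k>v$ in turn shows that $b_k=a_kb_k$ and $u_k=a_k\big(1-(1-b_k)/d\big)$. Using $\prod_k(1-y_k)\ge1-\sum_ky_k$ for $y_k\in[0,1]$, we get

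$$
\Pi_d(u)\ \ge\ \Big(\prod_{\ell=1}^da_\ell\Big)\,\frac1d\sum_{k=1}^db_k\ =\ \frac1d\sum_{k=1}^db_k\prod_{\ell\ne k}a_\ell\ =\ L_d(u). \qquad ∎
$$

**Proof of Corollary 3.3.** (i) Let $\varepsilon=(\log d)/d$, and define $\tau\in(0,1)$ by $(1-\tau)^d=\varepsilon$. As $d\to\infty$,

$$
\tau=1-\exp\Big(-\frac{\log d-\log\log d}{d}\Big)\sim\varepsilon .
$$

Take PLOD copulas and a point $u$. If $\min_ku_k\le1-\tau$, then $C_j\le M_d$ gives $q_j\in[\tau,1]$ for all $j$. Otherwise $C_j\ge\Pi_d$ gives $p_j\in[\varepsilon,1]$ for all $j$. In both cases Lemma 3.1 applies with $K=\max\{1/\tau,1/\varepsilon\}\sim d/\log d$, which is the upper estimate.

For the lower estimate, evaluate $(M_d,\Pi_d,\dots,\Pi_d)$ at the point $(1-\varepsilon,\dots,1-\varepsilon)$ used by MADG. There $p_1=1-\varepsilon$, and $p_j=(1-\varepsilon)^d\le1/d$ for $j\ge2$. Hence $\bar p\,\bar q\to(m-1)/m^2$ and $0<mW\le\varepsilon+(m-1)/d\sim\varepsilon$. By (2), $R^2\ge(1+o(1))\,(m-1)/(m\varepsilon)$.

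(ii) We first reprove the monotonicity behind Lemma 3.1 of MADG. For $m=2$ and $p_1<p_2$,

$$
1-\frac1{R^2}=\frac B{\bar p\,\bar q}=\varphi\Big(\frac{p_1}{p_2}\Big)\,\varphi\Big(\frac{q_2}{q_1}\Big),\qquad\text{where }\varphi(r)=\frac{1-r}{1+r}.
$$

The function $\varphi$ is nonnegative and decreasing on $[0,1]$, and $R=1$ when $p_1=p_2$. Widening the interval $[p_1,p_2]$ therefore cannot decrease $R$. PLOD copulas lie between $\Pi_d$ and $M_d$, which are themselves PLOD, so $S_{2,d}=R_\infty(\Pi_d,M_d)$.

For $d=2$ and $t=\min\{u_1,u_2\}$, we have $[u_1u_2,t]\subset[t^2,t]$, so it suffices to consider the diagonal points $(t,t)$. There $R=1$ if $t\in\{0,1\}$. For $0<t<1$, formula (2) with $w=1+2t$ gives

$$
R^2=\frac{(1+t)(2+t)}{2(1+t+t^2)}=\frac12+\frac{2w}{w^2+3}\le\frac12+\frac1{\sqrt3},
$$

because $w^2+3\ge2\sqrt3\,w$. Equality holds at $w=\sqrt3$. ∎
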